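# Accelerating Newton's method without a norm on convex problems with bounded level sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Cubic regularization of Newton's method and its accelerated versions need a Euclidean norm as part of their input. We study what can be guaranteed when this norm is unknown. Let $f$ be convex, and let $\Delta$ bound the initial residual. Assume that in some Euclidean norm the level set of height $20\Delta$ has diameter $D$, the Hessian is $L_3$-Lipschitz on this set, and $L_3D^3<K\Delta$ with $K\ge1$. Given only the numbers $\Delta$ and $K$, our randomized method reaches accuracy $\epsilon$ in $O(K^2+K^{10/7}(\Delta/\epsilon)^{2/7})$ expected iterations, in any dimension and without strong convexity. An iteration uses at most two Hessians and one line search. The method is affine-invariant if the initial Hessian is nonsingular. If the assumption holds on all lower level sets, each in its own norm, then the complexity of the problem class is $\Theta(K^2(1+\ln(\Delta/\epsilon)/\ln K))$. The lower bound covers all randomized methods, for large $K$, $\epsilon\le\Delta/200$ and sufficiently high dimension. A deterministic version of our method has $K^4$ in place of $K^2$.

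**Keywords:** convex optimization, Newton's method, cubic regularization, affine invariance, non-degenerate problems, condition number, lower complexity bounds.

## 1 Introduction

**Motivation.** Newton's method does not depend on the choice of coordinates, but its global complexity theory for convex functions with Lipschitz Hessian does. Cubic regularization [15] converges as $O(L_3D^3/k^2)$, where $L_3$ is the Lipschitz constant of the Hessian and $D$ is the size of the initial level set. Nesterov [13] accelerated it to the order $k^{-3}$. Later schemes attain the order $k^{-7/2}$ [12, 4, 9], which is optimal [1]. Each of these schemes starts from a positive definite operator $B$, and its guarantee refers to the norm defined by $B$. A poor choice of $B$ can make the guarantee arbitrarily bad. The same holds for the second-order condition number introduced in Section 5 of [13].

It is natural to ask whether a second-order method can compete with the best $B$ without being told what it is. The affine-invariant results known to us avoid this question in one of two ways.

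Some change the problem class. They assume self-concordance [14, 6], a stronger form of it [7], or stability of the Hessian [8]. These conditions do not allow the Hessian to lose rank, so they exclude even the function $\|x\|^3$. Others take the geometry from a compact feasible set that is given explicitly [2, 5]. We know of no published dimension-free bound for an unconstrained black-box problem with Lipschitz Hessian in an unknown norm.

In this paper we obtain such a bound. It is governed by the smallest value of $L_3D^3/\Delta$ over all Euclidean norms, where $\Delta$ bounds the initial residual. Let $K\ge1$ be a known upper bound for this affine-invariant quantity; the exact definition is (2.1). We prove the following.

1. A randomized method with line search needs $O(K^2+K^{10/7}(\Delta/\epsilon)^{2/7})$ expected iterations (Theorem 1). Thus the order $k^{-7/2}$ is attainable without a norm.
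2. If $K\ge2$ bounds this quantity at all lower levels, the method converges linearly (Theorem 2). The best norm may change from one level to the next. For large $K$, $\epsilon\le\Delta/200$ and high dimension, the resulting bound is optimal up to an absolute constant (Theorem 4).
3. The start-up cost $K^2$ is unavoidable in high dimension, even if the Hessian is globally Lipschitz. Moreover, if the size of the level set is replaced by the distance to the solution, no dimension-free bound exists (Theorem 5).

The main idea is as follows. Suppose that $L_3=1$ and that the Hessian is nearly zero along some direction. A step of length $t$ along this direction, with a random sign, increases $f$ by about $t^3$ on average. After $J=t^{-3}$ such steps, the function has grown by a constant, while the point has moved by $t\sqrt J=J^{1/6}$. In a level set of diameter $D$, this can continue only for about $D^6$ steps. Hence the Hessians met along this walk form a norm that seldom needs correction.

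**Contents.** Section 2 defines the condition number and gives examples. Section 3 studies the cubic step in a trial norm, using a variant of Lemma 6 in [13]. Section 4 shows how to correct this norm. Section 5 presents the accelerated scheme, which uses cuts in the manner of level methods [11, 10]. Section 6 removes the randomness by a vertex argument familiar from discrepancy theory [3]. Section 7 proves the lower bounds. It builds on the chain of cubes used in [1] and on the technique of hiding random directions in flat regions [16]. Section 8 lists some limitations.

**Notation.** The space $E$ is a finite-dimensional real vector space. The function $f$ is convex and twice continuously differentiable on $E$, and its level sets are bounded. We denote a minimizer by $x^*$ and put $f^*=f(x^*)$. Further,

$$H(x)=\nabla^2f(x),\qquad \ell_z(u)=f(z)+\langle\nabla f(z),u-z\rangle .$$

For a self-adjoint operator $A:E\to E^*$, we write $A[h]=\langle Ah,h\rangle$. If $A\succeq0$, then $\|h\|_A=A[h]^{1/2}$. If $A\succ0$, then $\|\cdot\|_A^*$ is the dual norm. The standard norm of a coordinate space is $|\cdot|$. The constants $c$, $C$ and those in $O(\cdot)$ are absolute unless we say otherwise.

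## 2 Condition numbers of level sets

Let $S(\lambda)=\{x: f(x)-f^*\le\lambda\}$. For $B\succ0$, let $D_B(\lambda)$ be the diameter of $S(\lambda)$ in the norm $\|\cdot\|_B$. Let $L_B(\lambda)$ be the least $L$ such that

$$|(H(x)-H(y))[h]|\le L\|x-y\|_B\|h\|_B^2,\qquad x,y\in S(\lambda),\ h\in E .$$

The *affine-invariant condition number* of $f$ at level $\Delta>0$ is

$$\kappa_f(\Delta)=\inf_{B\succ0}\ \frac{L_B(20\Delta)\,D_B(20\Delta)^3}{\Delta}. \tag{2.1}$$

**Lemma 1**

1. *If in some Euclidean norm the Hessian is $L_3$-Lipschitz on $E$, and $\|x-x^*\|\le D_0$ on $S(\Delta)$, then $\kappa_f(\Delta)\le40^3L_3D_0^3/\Delta$.*
2. *If in some Euclidean norm the Hessian is $L_3$-Lipschitz on $E$, and $f(x)-f^*\ge\frac{\sigma_3}3\|x-x^*\|^3$ on $E$, then $\kappa_f(\Delta)\le480L_3/\sigma_3$ for all $\Delta$.*
3. *Let $f$ be the sum of a convex quadratic function and $\sum_{i=1}^n|A_ix-b_i|^{p_i}$, where $3\le p_i\le p$ and the matrices $A_i$ are arbitrary. Then $\kappa_f(\Delta)\le C_p\,n^{3/2}$ for all $\Delta$, where $C_p$ depends only on $p$.*

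**Proof:**
In the first case, convexity gives $\|x-x^*\|\le20D_0$ on $S(20\Delta)$. In the second, $\|x-x^*\|^3\le60\Delta/\sigma_3$ on this set.

In the third case, let the constants depend on $p$. Put $a_i=A_ix^*-b_i$, and let $\rho_i$ be the maximum of $|A_i(x-x^*)|$ on $S(20\Delta)$. The Hessian of $|y|^{p_i}$ is at least $|y|^{p_i-2}I$. Hence, at distance $\rho$ from $a_i$, this function exceeds its linearization at $a_i$ by at least $c(|a_i|+\rho)^{p_i-2}\rho^2$. The residual $f(x)-f^*$ is at least the sum of these excesses. Therefore the numbers $\lambda_i=(|a_i|+\rho_i)^{p_i-3}$ satisfy $\lambda_i\rho_i^3\le C\Delta$.

On the ball of radius $|a_i|+\rho_i$, the Hessian of $|y|^{p_i}$ is $C\lambda_i$-Lipschitz. Take $B[h]=\sum_i\lambda_i^{2/3}|A_ih|^2$ plus an arbitrarily small positive definite form. Then $L_B(20\Delta)\le C$ and $D_B(20\Delta)^2\le Cn\Delta^{2/3}$. □

The second item includes the non-degenerate problems of [13]. The third shows why the norm should depend on the level. For $f(x',x'')=|x'|^3+|x''|^4$, the ratio in (2.1) tends to infinity as $\Delta\to0$ in every fixed norm, while $\kappa_f$ stays bounded.

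Our methods are given a point $x_0$ and numbers $\Delta>0$ and $K\ge1$ such that

$$f(x_0)-f^*\le\Delta,\qquad \kappa_f(\Delta)<K. \tag{2.2}$$

Dividing $f$ by $\Delta$, we may assume that $\Delta=1$. After scaling a suitable operator $B$, we obtain a Euclidean norm $\|\cdot\|$ with the following property:

$$H \text{ is 1-Lipschitz on } S:=S(20),\qquad \operatorname{diam}S\le D:=K^{1/3}. \tag{2.3}$$

We keep this normalization in all proofs up to the end of Section 6. The norm $\|\cdot\|$ appears only in the analysis. Denote

$$\omega_x(h)=f(x+h)+f(x-h)-2f(x).$$

Since $f\ge f^*$, we have the implication

$$x\in S(a),\ \ \omega_x(h)\le b\quad\Longrightarrow\quad x\pm h\in S(2a+b). \tag{2.4}$$

**Lemma 2** *Let $x\in S(a)$, let $H(x)[h]+\frac13\|h\|^3\le b$, and let $2a+b<20$. Then $\omega_x(h)\le b$.*

**Proof:**
Let $\tau$ be the largest number in $[0,1]$ with $x\pm\tau h\in S$. Taylor's formula gives $\omega_x(\tau h)\le b$. By (2.4), both points lie in the interior of $S$. Hence $\tau=1$. □

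**Lemma 3** *For all $w,x,x'\in S$ we have $\|x-x'\|_{H(w)}\le26D$.*

**Proof:**
Put $u=x-w$, $\phi(s)=f(w+su)$ and $\tau=1/(2D)\le\frac12$. On $[0,1]$ we have $\phi''(s)\ge H(w)[u]-sD^3$. Therefore

$$40\ \ge\ \phi(2\tau)-2\phi(\tau)+\phi(0)\ \ge\ \tau^2H(w)[u]-\tau^3D^3 .$$

Thus $H(w)[u]\le161D^2\le(13D)^2$. The same bound holds for $x'-w$, and the triangle inequality completes the proof. □

## 3 Cubic step in a trial norm

Our methods maintain a trial operator $M\succeq0$. We say that a vector $h$ is *underestimated* if $\|h\|_M<\|h\|$. This property cannot be checked directly. However, we will see that whenever a step fails, it exhibits two vectors of which at least one is underestimated.

Let $M\succ0$. For a point $y$, define

$$
\begin{aligned}
h&=\arg\min_u\Big\{\langle\nabla f(y),u\rangle+\tfrac12H(y)[u]+\tfrac13\|u\|_M^3\Big\},\\
z&=y+h,\qquad r=\|h\|_M,\qquad e=\nabla f(z)-\nabla f(y)-H(y)h .
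\end{aligned}\tag{3.1}
$$

The optimality condition gives $\nabla f(z)=e-rMh$. We accept the step if

$$\|e\|_M^*\le\tfrac12r^2. \tag{3.2}$$

**Lemma 4** *Let $y\in S(4)$. If (3.2) fails, then the vectors $h$ and $M^{-1}e$ are nonzero, and at least one of them is underestimated.*

**Proof:**
Failure of (3.2) implies $e\ne0$, and hence $h\ne0$. Suppose that neither vector is underestimated.

Let $\tau$ be the largest number in $[0,1]$ with $y+\tau h\in S$. Since $\|h\|\le r$, Taylor's formula bounds $f(y+\tau h)-f(y)$ by the value of the model in (3.1) at $\tau h$. This value is nonpositive, because the model is convex and is nonpositive at $0$ and at $h$. So $y+\tau h\in S(4)$, and therefore $\tau=1$.

Now (2.3) applies on the segment $[y,z]$. For $p=M^{-1}e$ it gives

$$(\|e\|_M^*)^2=\langle e,p\rangle\le\tfrac12\|h\|^2\|p\|\le\tfrac12r^2\|p\|_M=\tfrac12r^2\|e\|_M^* .$$

This is (3.2), a contradiction. □

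We will apply the step at a point $y=x+\alpha(v-x)$. The next lemma deals with the case when this point leaves the region of regularity.

**Lemma 5** *Let $x\in S(1)$, $M\succeq H(x_0)$ and $\|y-x\|_M\le1/(2\sqrt D)$. If $f(y)>f(x_0)+3$, then $y-x$ is underestimated.*

**Proof:**
Suppose that $u=y-x$ is not underestimated. Then

$$H(x)[u]+\tfrac13\|u\|^3\le H(x_0)[u]+D\|u\|^2+\tfrac13\|u\|^3\le\frac{1+D}{4D}+\frac1{24}<1 .$$

By Lemma 2 and (2.4), $y\in S(3)$. Hence $f(y)\le f(x_0)+3$. □

An accepted step either decreases the function or produces a deep cut.

**Lemma 6** *Let $y=x+\alpha(v-x)$ with $\alpha\in(0,1]$, and let $\delta>0$. Assume that (3.2) holds and that $f(z)>f(x)-\frac12\alpha\delta$. Then every point $u$ with $\ell_z(u)\le f(x)-\delta$ satisfies*

$$\|u-v\|_M\ge\tfrac13\,\delta^{1/3}\alpha^{-2/3}.$$

**Proof:**
From (3.2) and $\nabla f(z)=e-rMh$ we obtain

$$\|\nabla f(z)\|_M^*\le\tfrac32r^2,\qquad\langle\nabla f(z),y-z\rangle\ge\tfrac12r^3 .$$

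Since $\ell_z(x)\le f(x)$, it follows that

$$\alpha\,\ell_z(v)=\ell_z(y)-(1-\alpha)\ell_z(x)\ge f(z)+\tfrac12r^3-(1-\alpha)f(x)>\alpha f(x)-\tfrac12\alpha\delta+\tfrac12r^3 .$$

Consequently,

$$\tfrac32r^2\|u-v\|_M\ \ge\ \ell_z(v)-\ell_z(u)\ >\ \tfrac12\Big(\delta+\frac{r^3}\alpha\Big)\ \ge\ \tfrac12\,\delta^{1/3}\alpha^{-2/3}r^2 .$$

If $r>0$, this is the claim. If $r=0$, it shows that no such $u$ exists. □

## 4 Correction of the trial norm

Define

$$J=\lceil40^3K^2\rceil,\qquad t=J^{-1/3},\qquad R=26DJ^{2/3}. \tag{4.1}$$

Note that $Jt^3=1$, $t\le1/(40D^2)$ and $R=O(K^{5/3})$.

We keep an auxiliary point $w$, called the *walker*. Initially $w=x_0$ and $M=H(x_0)/t$. For $h\ne0$, let $\tau(w,h)$ be the largest integer power of two such that $\omega_w(\tau h)\le2t^3$. This number exists because $\omega_w(\tau h)$ is nondecreasing in $\tau>0$, tends to zero as $\tau\to0$, and is unbounded. Computing it is the only line search in our methods.

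> **Procedure Correct$(h',h'')$** (4.2)
>
> 1. Choose $h\in\{h',h''\}$ by tossing a fair coin.
> 2. Choose a sign by tossing another fair coin, and set $w:=w\pm\tau(w,h)\,h$.
> 3. If this is the $J$-th correction, or if $f(w)>f(x_0)+7$, then abort. Otherwise set $M:=M+H(w)/t$.

**Lemma 7** *Let $w\in S(8)$ and $h\ne0$. Then $w\pm\tau(w,h)h\in S$. If also $H(w)[h]\le t\|h\|^2$, then $\|\tau(w,h)h\|>t/2$.*

**Proof:**
The first claim follows from (2.4). For the second, put $u=2\tau(w,h)h$. If $\|u\|\le t$, then $H(w)[u]+\frac13\|u\|^3\le\frac43t^3$. Lemma 2 gives $\omega_w(u)\le2t^3$, which contradicts the maximality of $\tau(w,h)$. □

**Lemma 8** *Assume that every call of (4.2) receives two nonzero vectors, at least one of which is underestimated. The calls may depend on all previous coin tosses. Then the probability of an abort is less than $\frac12$. Until an abort,*

$$M\succeq H(x_0),\qquad\|x-x'\|_M\le R\quad\text{for all }x,x'\in S. \tag{4.3}$$

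**Proof:**
Before each correction we have $w\in S(8)$, so by Lemma 7 the walker never leaves $S$. The operator $tM$ is a sum of at most $J$ Hessians at points of $S$, including $H(x_0)$. Lemma 3 now gives (4.3).

Let $\nu\le J$ be the total number of corrections, and let $\bar w$ be the last position of the walker. Given the past and the choice of $h$, a correction increases $f(w)$ on average by $\frac12\omega_w(\tau h)\le t^3$. Hence

$$\mathbb E\,[f(\bar w)-f^*]\le1+Jt^3=2 .$$

By Markov's inequality, the event $f(\bar w)>f(x_0)+7$ has probability at most $\frac27$.

At each correction, the chosen vector $h$ is underestimated with conditional probability at least $\frac12$. In that case $H(w)[h]\le tM[h]<t\|h\|^2$, and by Lemma 7 the step is longer than $t/2$. The steps are martingale differences, and the norm is Euclidean. Therefore

$$D^2\ \ge\ \mathbb E\|\bar w-x_0\|^2\ \ge\ \frac{t^2}8\,\mathbb E\,\nu .$$

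Thus $\mathbb P(\nu=J)\le8D^2/(Jt^2)=8D^2t\le\frac15$. Finally, $\frac27+\frac15<\frac12$. □

## 5 Accelerated scheme

The scheme works in phases, each of which halves a bound on the residual. Its parameters are (4.1) and

$$\alpha(\delta)=\min\Big\{\Big(\frac{\delta}{R^3}\Big)^{2/7},\ \frac1{4R\sqrt D}\Big\}. \tag{5.1}$$

It is applied to the function $f/\Delta$, with accuracy $\epsilon/\Delta$. As before, we describe it for $\Delta=1$.

> **Accelerated cubic regularization without a norm** (5.2)
>
> **Initialization:** Set $x=w=x_0$, $M=H(x_0)/t$, $\delta=\frac12$ and $P=E$.
>
> **Iteration:** Perform the following steps in order. The iteration ends as soon as it makes a correction or ends a phase.
>
> 1. If $M$ is singular, choose $h\ne0$ with $Mh=0$ and call Correct$(h,h)$.
> 2. Let $v$ minimize $\|u-x_0\|_M$ over $u\in P$. If $P$ is empty or $\|v-x_0\|_M>R$, end the phase: return $x$ if $\delta\le\epsilon$, and otherwise set $\delta:=\delta/2$ and $P:=E$.
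> 3. Set $\alpha=\alpha(\delta)$ and $y=x+\alpha(v-x)$. If $f(y)>f(x_0)+3$, call Correct$(y-x,y-x)$.
> 4. Compute the step (3.1). If (3.2) fails, call Correct$(h,M^{-1}e)$.
> 5. If $f(z)\le f(x)-\frac12\alpha\delta$, set $x:=z$. Otherwise set $P:=P\cap\{u:\ell_z(u)\le f(x)-\delta\}$.
>
> After an abort, start again from the initialization with fresh coins.

An iteration uses at most two Hessians, two gradients, a constant number of function values and one line search.

If $H(x_0)\succ0$, then Step 1 never applies, and all other operations commute with affine changes of variables. The method is then affine-invariant. If $H(x_0)$ is singular, the only arbitrary choice is the vector in Step 1, and our bounds hold for every such choice.

**Theorem 1** *Assume (2.2), and let $0<\epsilon<\Delta$. Method (5.2) returns a point $x$ with $f(x)-f^*\le\epsilon$. Its expected number of iterations is*

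$$O\Big(K^2+K^{10/7}\Big(\frac\Delta\epsilon\Big)^{2/7}\Big). \tag{5.3}$$

**Proof:**
Consider one run, which lasts until an abort or a return. The value $f(x)$ never increases, so $x\in S(1)$.

First we check the hypothesis of Lemma 8, by induction on the corrections. In Step 1 it is immediate. In Step 3, the bound (4.3) gives $\|v-x\|_M\le2R$. Hence $\|y-x\|_M\le1/(2\sqrt D)$ by (5.1), and Lemma 5 applies. In Step 4 we have $y\in S(4)$, and Lemma 4 applies. Thus the run aborts with probability less than $\frac12$, and it makes at most $J$ corrections.

Next we show that $f(x)-f^*\le\delta$ at the end of each phase. Since $\|x^*-x_0\|_M\le R$, at that moment $x^*\notin P$. So $x^*$ violates a cut made at some earlier value $x'$ of the variable $x$. This gives

$$f^*\ge\ell_z(x^*)>f(x')-\delta\ge f(x)-\delta .$$

In particular, the returned point has the required accuracy, and each phase starts with $f(x)-f^*\le2\delta$.

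It follows that a phase updates $x$ at most $4/\alpha$ times. To count its cuts, consider

$$\Phi=\min_{u\in P}\|u-x_0\|_M^2 .$$

A correction increases $M$, so it cannot decrease $\Phi$. Since $v$ is the projection of $x_0$ onto the convex set $P$, we have $\|u-x_0\|_M^2\ge\Phi+\|u-v\|_M^2$ for all $u\in P$. By Lemma 6, each cut increases $\Phi$ by at least $\frac19\delta^{2/3}\alpha^{-4/3}$. A cut is made only when $\Phi\le R^2$. Hence the number of cuts is at most

$$1+9R^2\alpha^{4/3}\delta^{-2/3}\ \le\ 1+\frac9\alpha ,$$

where we used $\alpha^{7/2}\le\delta/R^3$.

Apart from corrections, a phase therefore has $O(1/\alpha(\delta))$ iterations. The second term in (5.1) is the smaller one in only $O(\ln2K)$ phases, and each of them costs $O(R\sqrt D)=O(K^{11/6})$. The costs of the other phases form a geometric progression with sum $O((R^3/\epsilon)^{2/7})$. Since $R^3=O(K^5)$ and $J=O(K^2)$, the length of one run is bounded by (5.3). The expected number of runs is at most two. □

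The first term in (5.3) already pays for a reduction of the residual by the factor $K^2$. This gives a linear rate.

**Theorem 2** *Let $K\ge2$ and $0<\epsilon<\Delta$. Assume that $f(x_0)-f^*\le\Delta$ and that $\kappa_f(\Delta')<K$ for all $\Delta'\in[\epsilon,\Delta]$. Then method (5.2) with restarts finds an $\epsilon$-solution in an expected number of iterations*

$$O\Big(K^2\Big(1+\frac{\ln(\Delta/\epsilon)}{\ln K}\Big)\Big). \tag{5.4}$$

**Proof:**
Put $\Delta_i=\Delta K^{-2i}$. While $\Delta_i>\epsilon$, apply Theorem 1 from the current point, with bound $\Delta_i$ and accuracy $\Delta_{i+1}$. Each application costs $O(K^2+K^{10/7}K^{4/7})=O(K^2)$. □

Finally, consider the problem class of Theorem 1 in [13]. Here, in some unknown Euclidean norm, the Hessian is $L_3$-Lipschitz on $E$, and the initial level set lies within distance $D_0$ of $x^*$.

**Corollary 1** *For this class, assume that we know $\Delta=f(x_0)-f^*$ and a number $V\ge\max\{L_3D_0^3,\Delta\}$. Then an $\epsilon$-solution can be found in $O((V/\epsilon)^2)$ expected iterations.*

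**Proof:**
We may assume that $\epsilon<\Delta$. By Lemma 1, we can take $K=10^5V/\Delta$ in Theorem 1. □

## 6 Deterministic corrections

The random signs were used to make the steps of the walker orthogonal in an unknown norm. The same effect can be obtained with many walkers.

**Theorem 3** *Assume (2.2), and let $0<\epsilon<\Delta$. A deterministic method finds an $\epsilon$-solution using*

$$O\big(K^4+K^{10/7}(\Delta/\epsilon)^{2/7}\big)$$

*calls of the second-order oracle and line searches.*

**Proof:**
We use (5.2) with $3R$ in place of $R$ and with a different correction procedure.

Take two teams of $n=5J$ walkers, all starting at $x_0$. A walker $w$ is *active* if $f(w)\le f(x_0)+7$. At the start, and after each correction, add to $M$ the operator $\frac4{nt}\sum H(w)$, where the sum is over both teams. The first addition is made to $M=0$.

In a correction, the first team uses the vector $h=h'$ and the second uses $h=h''$. Within a team, put $\tau_i=\tau(w_i,h)$ for the active walkers and $\tau_i=0$ for the others. Choose a vertex $c$ of the polytope

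$$\{c\in\mathbb R^n:\ |c_i|\le\tau_i\ \text{for all } i,\quad c\ \text{is orthogonal to all vectors chosen earlier by this team}\}.$$

Replace $c$ by $-c$ if this decreases $\sum_if(w_i+c_ih)$, and set $w_i:=w_i+c_ih$.

Consider the first $J$ corrections. By (2.4), all walkers stay in $S$. Each correction increases the mean value of $f$ over a team by at most $t^3$. So the mean residual is at most $2$, and at most $\frac27n$ walkers of a team are inactive.

One of the teams uses an underestimated vector $h$. For this team,

$$\frac4n\sum_iH(w_i)[h]\le tM[h]<t\|h\|^2 ,$$

so at most $\frac14n$ of its walkers have $H(w_i)[h]>t\|h\|^2$. Since $c$ is a vertex, at most $J=\frac15n$ of its coordinates satisfy $|c_i|<\tau_i$. Note that $1-\frac27-\frac14-\frac15>\frac14$. By Lemma 7, more than $\frac14n$ walkers make a step longer than $t/2$.

Let $c^{(j)}$ and $h_j$ be the vectors used by a team at correction $j$. The vectors $c^{(j)}$ are orthogonal, so

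$$\sum_i\|w_i-x_0\|^2=\sum_j|c^{(j)}|^2\,\|h_j\|^2 .$$

Summed over both teams, this quantity grows by more than $nt^2/16$ at each correction, and it never exceeds $2nD^2$. Hence there are fewer than $32D^2/t^2\le\frac45J$ corrections.

By Lemma 3, the bounds (4.3) hold with $\sqrt8R\le3R$ in place of $R$. The rest of the proof of Theorem 1 is unchanged. Each correction now costs $O(J)$ calls and line searches. □

## 7 Lower complexity bounds

We use an oracle that is stronger than our methods need. In one *call*, a method chooses a line in $E$ and receives the values, gradients and Hessians of $f$ at all points of this line. The method may be randomized and may use the coordinates of $E$. It knows all numerical parameters of the problem class, but it is not given the operator $B$.

**Theorem 4** *There are absolute constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$ and $0<\epsilon\le\Delta/200$. In a suitable dimension, for every method that makes at most*

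$$cK^2\Big(1+\frac{\ln(\Delta/\epsilon)}{\ln K}\Big)$$

*calls, there is a function $f$ such that*

$$f(0)-f^*=\Delta,\qquad\kappa_f(\Delta')<K\quad\text{for all }\Delta'\in(0,\Delta],$$

*and the output of the method has residual greater than $\epsilon$ with probability at least $\frac9{10}$.*

By Markov's inequality, the same order bounds the expected number of calls of a method that always succeeds. Thus (5.4) is optimal. We prepare the proof with a construction and three lemmas.

**The function.** Fix integers $m\ge2$, $T\ge1$ and $n\ge1$. Put

$$q=\frac{m-1}{m+1},\qquad\beta=1-\frac1m,\qquad a_j=q^j\ \ (0\le j<T),\qquad a_T=(m+1)q^T .$$

We will use the inequalities $\frac19\le q^m\le e^{-2}$ and

$$\tfrac12(m+1)q^k\le\sum_{j=k}^Ta_j\le(m+1)q^k,\qquad0\le k\le T. \tag{7.1}$$

The points of $E$ are $x=(x^0,\dots,x^T)$ with $x^j\in\mathbb R^n$. For unit vectors $u_0,\dots,u_T\in\mathbb R^n$, define the linear functions

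$$\xi_j(x)=\langle u_j,x^j\rangle,\qquad d_j(x)=\xi_j(x)-\beta\xi_{j+1}(x).$$

Let $\varphi(d)=\frac43(|d|-\frac12)_+^3$. Fix a smooth convex function $\psi$ such that $\psi(s)=0$ for $s\le16$ and $\psi(s)=s-17$ for $s\ge18$. Then $\psi(s)\ge s-17$ everywhere. Define

$$Q_i(x)=\frac1{m^3}\sum_{j=i}^Tq^{(j-i)/2}|x^j|^2,\qquad\Psi(x)=m\sum_{i=0,m,2m,\dots}q^i\,\psi(Q_i(x)),$$

where $Q_i=0$ for $i>T$. Finally, let

$$F(x)=\sum_{j<T}q^j\varphi(d_j(x))+\frac1{2m^2}\sum_{j\le T}a_j|x^j|^2-\Big(1+\frac1m\Big)\xi_0(x)+\Psi(x). \tag{7.2}$$

We call the terms of the first sum *links*, and the terms of $\Psi$ *walls*. The links hide the vectors $u_j$. The walls do not depend on these vectors, and they keep the level sets bounded in a suitable norm.

Consider the point $x^*=(mu_0,\dots,mu_T)$. We have $d_j(x^*)=1$ and $Q_i(x^*)\le1/(m(1-\sqrt q))\le2$, so all walls vanish near $x^*$. Using $\varphi'(1)=1$ and $q(1+\frac1m)=\beta$, we find that $\nabla F(x^*)=0$. Hence

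$$F(x)-F^*=\sum_{j<T}q^j\chi(d_j(x-x^*))+\frac1{2m^2}\sum_{j\le T}a_j|x^j-mu_j|^2+\Psi(x), \tag{7.3}$$

where $\chi(s)=\varphi(1+s)-\varphi(1)-s$. This function is positive for $s\ne0$, satisfies $\chi''(0)>0$, and grows cubically. Therefore $\chi(s)\ge c(s^2+|s|^3)$.

Put $\Delta_0=F(0)-F^*$. Since $\chi(-1)=\frac56$, relations (7.1) and (7.3) give $\frac14(m+1)\le\Delta_0\le m+1$. They also show that, for $k\le T$,

$$|\xi_j(x)|\le1\ \text{ for all }j\ge k\quad\Longrightarrow\quad F(x)-F^*\ge\tfrac1{16}q^k\Delta_0. \tag{7.4}$$

**Lemma 9** *For all $\Delta'\in(0,\Delta_0]$ we have $\kappa_F(\Delta')\le C\,(m+\min\{T,m\ln m\})^{1/2}$.*

**Proof:**
Put $\lambda=20\Delta'\le30m$. Let $i$ be the largest nonnegative multiple of $m$ with $mq^i\ge\lambda$. If there is none, put $i=0$. In both cases, $\lambda/30\le mq^i\le9\lambda$. Let $x\in S(\lambda)$. By (7.3), $Q_i(x)\le47$. If $i>0$, then even $Q_i(x)\le18$.

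We first show that the walls with indices $l<i$ vanish near $x$. Such walls exist only if $i>0$. Split the sum defining $Q_l(x)$ at $j=i$. Using (7.3) for the first part, we obtain

$$Q_l(x)\le2Q_l(x^*)+\frac2{m^3q^i}\sum_{j\le T}q^j|x^j-mu_j|^2+q^{m/2}Q_i(x)\le4+4+7<16 .$$

Now take the form

$$B[h]=\sum_{j<T}q^{2j/3}d_j(h)^2+\lambda^{2/3}Q_i(h). \tag{7.5}$$

If it is singular, add an arbitrarily small positive definite form.

The function $\varphi''$ is 8-Lipschitz, so the Hessian of the sum of the links is 8-Lipschitz in the norm $\|\cdot\|_B$. Since $\psi''$ has compact support, the third derivative of $\psi(Q_l(\cdot))$ along $h$ is bounded by $CQ_l(h)^{3/2}$. For $l\ge i$ we have $Q_l\le q^{-(l-i)/2}Q_i$. Hence the third derivative of the remaining walls is bounded by

$$C\,mq^i\,Q_i(h)^{3/2}\sum_{l=i,i+m,\dots}q^{(l-i)/4}\ \le\ C\|h\|_B^3 .$$

Thus $L_B(\lambda)\le C$.

It remains to bound the diameter. Put $h=x-x^*$ and $s_j=d_j(h)$. We know that $Q_i(h)\le C$ and $\sum_jq^j(s_j^2+|s_j|^3)\le C\lambda$. Let $W=\lceil9m\ln m\rceil$, so that $q^{W/6}\le m^{-3}$. Split the sum $\sum_jq^{2j/3}s_j^2$ into three parts.

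- For $j<i$ we have $q^{-j/3}\le(m/\lambda)^{1/3}$. This part is at most $Cm^{1/3}\lambda^{2/3}$.
- For $i\le j<i+W$ there are at most $\min\{T,W\}$ terms. By Hölder's inequality, this part is at most $C\min\{T,W\}^{1/3}\lambda^{2/3}$.
- For $j\ge i+W$ we use $s_j^2\le2|h^j|^2+2|h^{j+1}|^2$. This part is at most $Cq^{2i/3}q^{W/6}m^3Q_i(h)\le C\lambda^{2/3}$.

Therefore $D_B(\lambda)^3\le C(m+\min\{T,W\})^{1/2}\lambda$. □

A method could learn the vectors $u_j$ from very distant points. To prevent this, we widen the flat parts of the links far from the origin.

By (7.3), the level set $S(20\Delta_0)$ of $F$ lies in a ball $|x|\le\rho$, where $\rho$ depends only on $m$ and $T$. Put $\theta(x)=\psi(|x|/\rho)$, so that $|x|\le\rho(\theta(x)+17)$. Fix $\eta\in(0,1]$ and $A>0$. For $s\ge0$, let $G(x,s)$ be obtained from (7.2) by replacing each $\varphi(d_j)$ with $\frac43(|d_j|-\frac12-\eta s)_+^3$ and adding the term $\eta A(s+s^3)$. Our hard function is

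$$f(x)=G(x,\theta(x)).$$

**Lemma 10** *The numbers $A$ and $\eta$ can be chosen, depending only on $m$ and $T$, so that the following hold.*

1. *The function $f$ is convex and twice continuously differentiable. It has the same level set $S(20\Delta_0)$ as $F$, and it coincides with $F$ near this set.*
2. *The Hessian of $f$ is $C$-Lipschitz on $E$ in any Euclidean norm satisfying $\|h\|^3\ge c\,\big(\sum_jq^j|d_j(h)|^3+mQ_0(h)^{3/2}\big)$. Here $C$ depends only on $c$.*

**Proof:**
The function $G$ is jointly convex. If $s\ge\theta(x)$, then $\sum_jd_j(x)^2\le4|x|^2\le4\rho^2(s+17)^2$, and so

$$\partial_sG(x,s)\ge\eta\big[A(1+3s^2)-16\rho^2(s+17)^2\big].$$

This is nonnegative for large $A$. Then $f(x)=\min\{G(x,s):s\ge\theta(x)\}$, which is convex because $\theta$ is convex. Smoothness is clear from the definition. For $|x|\le16\rho$ we have $f=F$, and convexity gives the statement on level sets.

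For the second claim, we bound the third derivative of $f$ along $h$, which exists almost everywhere on each line. In this paragraph, $O(\cdot)$ may depend on $m$ and $T$. The $k$-th derivative of $\theta$ is $O((1+|x|)^{1-k})$ for $k\le3$. Where a link is nonzero, it equals $\frac43q^jb^3$, with $b=\pm d_j-\frac12-\eta\theta$ and $0\le b\le2|x|$. Hence

$$|(b^3)'''|=|6b'^3+18bb'b''+3b^2b'''|\le6|d_j(h)|^3+O(\eta)|h|^3 .$$

The term $\eta A(\theta+\theta^3)$ also contributes $O(\eta)|h|^3$. The walls contribute at most $CmQ_0(h)^{3/2}$, as in Lemma 9. Since $|h|^2=O(Q_0(h))$, the terms $O(\eta)|h|^3$ are at most $mQ_0(h)^{3/2}$ for small $\eta$. Finally, in a Euclidean norm, a bound on a symmetric trilinear form follows from a bound on its diagonal. □

**Lemma 11** *Let $N\le T$, and let $n$ be large enough in terms of $m$ and $T$. For every method with at most $N$ calls, there are vectors $u_0,\dots,u_T$ such that, with probability at least $\frac9{10}$, its output $x$ satisfies $f(x)-f^*\ge\frac1{16}q^N\Delta_0$.*

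**Proof:**
Let $f_k$ be the function $f$ with the links $j\ge k$ deleted. It depends only on $u_0,\dots,u_k$. Put $\zeta=\eta/(100\rho)$. Suppose that

$$|\xi_j(x)|\le\zeta|x|\quad\text{for all }j\ge k. \tag{7.6}$$

Then $|d_j(x)|\le2\zeta\rho(\theta(x)+17)<\frac12+\eta\theta(x)$ for $j\ge k$. Hence $f=f_k$ near $x$.

Choose the vectors $u_j$ independently and uniformly on the unit sphere. Number the calls from $0$ to $N-1$, and give the output the number $N$. Consider the auxiliary run in which call $k$ is answered according to $f_k$. In this run, the line or point with number $k$ is independent of $u_k,\dots,u_T$.

The $j$-th blocks of the points of a line span a subspace of dimension at most two. For $j\ge k$, the projection of $u_j$ onto this subspace has mean square at most $2/n$. By Markov's inequality and the union bound, with probability at least $1-2(T+1)^2/(n\zeta^2)$, condition (7.6) holds for every $k$ at all points with number $k$. Choose $n$ so that this probability is at least $\frac9{10}$.

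On this event, the auxiliary run coincides with the true run. If the output satisfies $|x|>\rho$, its residual exceeds $20\Delta_0$. Otherwise $|\xi_j(x)|\le1$ for $j\ge N$, and we apply (7.4). By averaging, some fixed choice of the vectors $u_j$ has the required property. □

**Proof of Theorem 4:**
Multiplying $f$ by $\Delta/\Delta_0$ gives the required initial residual and preserves the bound of Lemma 9. We make two choices of the parameters. In both, for a small absolute constant $c_1$ and large $K$, Lemmas 9 and 10 give $\kappa_f<K$ at all levels up to $\Delta$.

First take $T=N=m=\lfloor c_1K^2\rfloor$. By Lemma 11, the residual is at least $\Delta/144>\epsilon$.

Next take

$$m=\Big\lfloor\frac{c_1K^2}{\ln K}\Big\rfloor,\qquad T=N=m\Big\lfloor\log_9\frac{\Delta}{17\epsilon}\Big\rfloor .$$

The residual is now at least $9^{-N/m}\Delta/16>\epsilon$.

The larger of these two values of $N$ is at least the number stated in the theorem. □

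The same functions give lower bounds for problems with a globally Lipschitz Hessian.

**Theorem 5** *Both statements below hold in a suitable dimension, for every randomized method, with probability at least $\frac9{10}$.*

1. *Let $V/\epsilon$ exceed an absolute constant. On some problem satisfying the assumptions of Corollary 1, the residual after $c(V/\epsilon)^2$ calls is greater than $\epsilon$.*
2. *For every $N$ there is a convex function, with $L_3$-Lipschitz Hessian on $E$ in some Euclidean norm, whose residual after $N$ calls is at least $cL_3\|x_0-x^*\|^3>0$.*

**Proof:**
Take $x_0=0$ and $T=m$. By Lemma 11, the residual after $m$ calls is at least $\Delta_0/144$.

For the first claim, use the norm (7.5) with $\lambda=20\Delta_0$, for which $i=0$. Lemma 10 gives $L_3\le C$ on $E$, and the proof of Lemma 9 gives $D_0^3\le C\sqrt m\,\Delta_0$. Rescale $f$ so that its initial residual is $200\epsilon$, and take $m$ to be a small multiple of $(V/\epsilon)^2$.

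For the second claim, take $m=\max\{N,2\}$. Let $\bar d$ be the mean of $d_0,\dots,d_{m-1}$, and define

$$\|h\|^2=m^{2/3}\,\bar d(h)^2+\sum_{j<m}\big(d_j(h)-\bar d(h)\big)^2+m^{2/3}Q_0(h).$$

By the triangle inequality, $\big(\sum_j|d_j(h)|^3\big)^{1/3}\le\sqrt2\,\|h\|$. So Lemma 10 again gives $L_3\le C$. Since $d_j(x^*)=1$ for all $j$, we have $\|x^*\|^2\le3m^{2/3}$. Hence $L_3\|x^*\|^3\le C\Delta_0$. □

## 8 Discussion

**1.** For the class of Corollary 1, a method that knows the norm needs $O((V/\epsilon)^{2/7})$ iterations [4, 9]. Without the norm, the worst-case complexity in high dimension is $\Theta((V/\epsilon)^2)$. By (5.3), this slow behavior is confined to an initial stage. The two assumptions used in [13], a bounded level set and a bounded distance to the solution, also become essentially different. Only the first gives a dimension-free bound.

**2.** We count a line search as one operation, and the lower bounds allow the same. Its cost in function values is not uniformly bounded, but it grows very slowly.

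Suppose that $H(x_0)[h]\ge\mu\|h\|^2$ for all $h$, with $\mu>0$, in the normalization (2.3). Scale the search direction so that $\|h\|_M=t$. Then Lemma 2 gives $\tau(w,h)\ge\frac12\min\{1,\sqrt\mu\}$, and (4.3) gives $\tau(w,h)\le R/t$. Doubling and bisection on the exponent of $\tau$ therefore need $O(1+\ln\ln(3K+1/\mu))$ function values.

**3.** Several questions remain open. We do not claim that the exponent $10/7$ in (5.3) is optimal, or that (5.4) is optimal on the smaller class of uniformly convex functions of degree three. For deterministic methods, our bounds place the start-up cost between $K^2$ and $K^4$. Finally, the methods require the numbers $\Delta$ and $K$, their absolute constants are large, and each iteration involves a projection onto the stored cuts. A practical version would need adaptive rules for these parameters.
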